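\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rk}{rk}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The maximum ratio of volumes with a sparse denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a symmetric positive semidefinite matrix $A$ and a symmetric positive definite matrix $B$ of order $n$, the maximum ratio of volumes problem asks for a set $J$ of $r$ indices that maximizes $\det A(J,J)/\det B(J,J)$. We determine which sparsity patterns of $B$ allow a guarantee independent of conditioning. Fix $r$, $t$ and $\varepsilon$, and suppose that $B$ has no fully populated $t\times t$ off-diagonal submatrix. Then a deterministic algorithm finds the maximum up to the factor $(1+\varepsilon)\gamma_r$, where $\gamma_r=\max_{k}(r/k)^k$, using $\mathcal O(n)$ entries of $A$ and $\mathcal O(\nnz(B))$ operations. The hidden constants are very large, but depend only on $r$, $t$ and $\varepsilon$. In the second part we show the limits of any such result. For $r\geq2$ and every $B$ of bounded bandwidth, any factor below $\gamma_r$ requires $\Omega(n^2)$ entries of $A$. On every subgraph-closed class of patterns that our algorithm does not cover, no fixed-parameter algorithm achieves a factor depending only on $r$, unless $\mathrm{FPT}=\mathrm{W}[1]$. Finally, unless $\mathrm P=\mathrm{NP}$, the running time cannot be made polynomial in $r$, even for tridiagonal $B$.
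\end{abstract}

\section{Introduction}
Let $A\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD), let $B\in\mathbb R^{n\times n}$ be symmetric positive definite (SPD), and let $r\leq n$. The subject of this work is the problem
\begin{equation}\label{eq:ratio}
\rho_{\max}:=\max_{J\subset\{1,\dots,n\},\ |J|=r}\rho(J),\qquad
\rho(J):=\frac{\det A(J,J)}{\det B(J,J)}.
\end{equation}
We are interested in algorithms that \emph{achieve a factor} $\gamma$, meaning that they always return a set $J$ with $\rho(J)\geq\rho_{\max}/\gamma$. We address three questions:
\begin{itemize}
\item[$(i)$] For which sparsity patterns of $B$ can one achieve a factor that depends only on $r$?
\item[$(ii)$] Can this be done at a cost linear in $n$, when $r$ is fixed and $B$ is banded?
\item[$(iii)$] What is the best factor at this cost?
\end{itemize}

\paragraph{Maximum ratio of volumes.}
Massei \cite{massei} introduced \eqref{eq:ratio}, with $B$ banded, as a way of choosing pivots for the cross approximation of $T_B^{-\top}AT_B^{-1}$, where $T_B$ is the Cholesky factor of $B$. The same objective occurs in maximum-entropy remote sampling \cite{aflw} and in the selection of measurements with correlated noise, cf.\ \cite{liu}. Indeed, if $B$ is the noise covariance of a linear model with design matrix $H$ and $A=B+HH^\top$, then $\rho(J)=\det(\Id+H(J,:)^\top B(J,J)^{-1}H(J,:))$ is the Bayesian D-optimality criterion.

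Two heuristics of cost $\mathcal O(n)$ are proposed in \cite{massei}: a greedy method, and a local search that replaces one index at a time. Neither achieves a finite factor. For instance, take $r=2$ and
\[
A=\Id_4,\qquad B=\diag\left(\tfrac12,\ \tfrac12,\ \begin{bmatrix}1&1-\delta\\1-\delta&1\end{bmatrix}\right).
\]
Both methods return $\{1,2\}$, with ratio $4$, while $\rho(\{3,4\})>1/(2\delta)$. The denominator can reward a group of indices by an arbitrary amount without rewarding any part of it.

Much more is known for $B=\Id$. The greedy method achieves the factor $(r!)^2$ \cite{civril}, and Nikolov \cite{nikolov} achieves $e^{r+o(r)}$ in time polynomial in $n$ and $r$. The parameterized complexity of this case is studied in \cite{ohsaka}. There are also recent algorithms for matroid constraints \cite{sunvondrak,blsx}, but a reward for complete groups is not a constraint of that kind. Ignoring the denominator and running Nikolov's method on $A$ gives the factor $\kappa^re^{r+o(r)}$ for \eqref{eq:ratio}, where $\kappa$ is the condition number of $B$. Apart from exhaustive search, we are not aware of a method with a guarantee independent of $\kappa$, even for tridiagonal $B$.

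\paragraph{An algorithm for sparse denominators.}
The \emph{graph} of $B$ has an edge between $i\neq j$ when $B_{ij}\neq0$. We call $B$ \emph{$K_{t,t}$-free} if this graph does not contain the complete bipartite graph $K_{t,t}$ as a subgraph. Equivalently, $B(I,J)$ has a zero entry whenever $I$ and $J$ are disjoint sets of $t$ indices. Examples are matrices of half bandwidth $b$ (with $t=b+1$), matrices with at most $d$ off-diagonal nonzeros per row ($t=d+1$), arrowhead matrices ($t=2$), and matrices with a planar graph ($t=3$). Define
\begin{equation}\label{eq:gamma}
\gamma_r:=\max_{k\in\{1,\dots,r\}}\left(\frac rk\right)^k\ \leq\ e^{r/e}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, says that for fixed $r,t,\varepsilon$ and $K_{t,t}$-free $B$ one can achieve the factor $(1+\varepsilon)\gamma_r$ with $\mathcal O(n)$ entries of $A$ and $\mathcal O(\nnz(B))$ operations. Neither the factor nor the cost depends on the conditioning of $A$ or $B$. The constants hidden in the cost are far too large for practical use; the purpose of the algorithm is to establish what is possible.

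The proof has two parts. In Section~\ref{sec:ratio} we find $\mathcal O(n)$ small index sets, called blocks, such that every $r\times r$ principal minor of $B$ is almost a product of minors of blocks. In Section~\ref{sec:blocks} we maximize the volume of $A$ over unions of blocks with arbitrary positive weights.

\paragraph{Lower bounds.}
Section~\ref{sec:lower} completes the answers to $(i)$--$(iii)$. For $r\geq2$ and every $B$ of bounded bandwidth, a factor below $\gamma_r$ requires $\Omega(n^2)$ entries of $A$, also for randomized algorithms. This bound is unconditional. Next, consider a class of patterns that is closed under taking subgraphs and contains every $K_{t,t}$. On such a class no fixed-parameter algorithm achieves a factor $g(r)$, for any computable $g$, unless $\mathrm{FPT}=\mathrm W[1]$. This gives a complete classification of the subgraph-closed classes (Corollary~\ref{cor:dichotomy}). Lastly, a superpolynomial dependence of the running time on $r$ is unavoidable for tridiagonal $B$, unless $\mathrm P=\mathrm{NP}$.

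\paragraph{Related techniques.}
Deciding whether some union of blocks has nonzero volume is a matroid parity problem. Marx \cite{marx} gave a fixed-parameter algorithm for it, based on Lov\'asz's exterior algebra proof of the two families theorem \cite{lovasz}. Lemma~\ref{lem:ladder} below is a quantitative counterpart of the skew form of that theorem, and we use it as semi-ladders are used in \cite{fpst}. For blocks made of one vector, small representative sets are provided by spectral spanners \cite{imor}. Lemma~\ref{lem:rep} is a simple version of the $\varepsilon$-kernels of \cite{ahv}. Section~\ref{sec:sweep} uses an energy argument of the type familiar from regularity lemmas \cite{friezekannan}. The exclusion of $K_{t,t}$ is known to make other parameterized problems tractable, for instance domination \cite{telle}.

\paragraph{Notation.}
Submatrices are written as in Matlab, $\Id$ is the identity matrix, $\preceq$ is the Loewner order, and $\log$ is the natural logarithm. Single entries of $A$ and $B$ can be evaluated at unit cost, and the positions of the $\nnz(B)$ nonzero entries of $B$ are given. An \emph{operation} is one of $+,-,\times,/$, a comparison, or a memory access. In statements about complexity classes the input is rational. A \emph{fixed-parameter algorithm} is one whose running time is at most a computable function of $r$ times a fixed polynomial in the length of the input.

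\section{Maximizing the ratio of volumes}\label{sec:ratio}
\begin{theorem}\label{thm:main}
Fix $r,t\in\mathbb N$ and $\varepsilon\in(0,1]$. There is a deterministic algorithm that, given an SPSD matrix $A$ and a $K_{t,t}$-free SPD matrix $B$ of order $n\geq r$, returns a set $J$ of $r$ indices with
\[
\rho(J)\geq\frac{\rho_{\max}}{(1+\varepsilon)\gamma_r}.
\]
It evaluates $\mathcal O(n)$ entries of $A$ and performs $\mathcal O(\nnz(B))$ operations. The hidden constants are computable functions of $r$, $t$ and $\varepsilon$ alone.
\end{theorem}

In this section we reduce the theorem to a problem in which $B$ no longer appears.

\subsection{Splitting the denominator}
For disjoint index sets $C$ and $D$ we define the \emph{coupling}
\[
\theta(C,D):=\trace\big(B(C,C)^{-1}B(C,D)B(D,D)^{-1}B(D,C)\big)
=\norm{B(C,C)^{-\frac12}B(C,D)B(D,D)^{-\frac12}}_F^2.
\]
Write $B=Y^\top Y$ and let $\Pi_C$ be the orthogonal projector onto the range of $Y(:,C)$. Then $\theta(C,D)=\trace(\Pi_C\Pi_D)$. Two nearly singular sets can be strongly coupled although all entries of $B(C,D)$ are tiny. For this reason the blocks are built recursively, rather than by discarding small entries of $B$.

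Given $\eta\in(0,1)$, let $\mathcal C$ be the smallest family of index sets that contains all singletons and satisfies
\begin{equation}\label{eq:merge}
C,D\in\mathcal C,\quad C\cap D=\emptyset,\quad |C|+|D|\leq r,\quad \theta(C,D)\geq\eta^2/r^4
\qquad\Longrightarrow\qquad C\cup D\in\mathcal C.
\end{equation}

\begin{lemma}\label{lem:split}
Let $B$ be SPD and $K_{t,t}$-free. Then:
\begin{itemize}
\item[$(i)$] every set $J$ of $r$ indices has a partition into members $C_1,\dots,C_m$ of $\mathcal C$ such that
\[
\det B(J,J)\geq(1-\eta)\prod_{i=1}^m\det B(C_i,C_i);
\]
\item[$(ii)$] every index belongs to at most $L$ members of $\mathcal C$, where $L$ depends only on $r,t,\eta$;
\item[$(iii)$] $\mathcal C$ can be computed with $\mathcal O(\nnz(B))$ operations, with a constant depending only on $r,t,\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
\fbox{$(i)$} Start from the partition of $J$ into singletons, and merge two parts as long as some pair has coupling at least $\eta^2/r^4$. All parts remain in $\mathcal C$. At the end, multiply $B(J,J)$ on both sides by the block diagonal matrix with blocks $B(C_i,C_i)^{-1/2}$. The result is $\Id+E$ with
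\[
\norm E_F^2=\sum_{i\neq j}\theta(C_i,C_j)\leq\eta^2/r^2 .
\]
Hence $\det(\Id+E)\geq(1-\eta/r)^r\geq1-\eta$.

\noindent\fbox{$(ii)$} By Ramsey's theorem there is $R=R(r,t,\eta)$ with the following property: every colouring of the pairs of an $R$-element set with $r^2+1$ colours has a monochromatic subset with more than $\max\{2t,r^5/\eta^2\}$ elements.

Let $\mathcal C_{\leq s}$ consist of the members of size at most $s$, and suppose that every index belongs to at most $L_s$ of them. We can take $L_1=1$. Fix $C\in\mathcal C_{\leq s}$, and let $\mathcal N$ be the set of all $D\in\mathcal C_{\leq s}$ that are disjoint from $C$ and satisfy $\theta(C,D)\geq\eta^2/r^4$. We claim that $|\mathcal N|<rL_sR$.

Suppose not. Each member of $\mathcal N$ meets at most $rL_s$ members, itself included, so $\mathcal N$ contains pairwise disjoint sets $D_1,\dots,D_R$. Give the pair $a<c$ the colour $0$ if $B(D_a,D_c)=0$. Otherwise, colour it with the position $(p,q)\in\{1,\dots,r\}^2$ of a nonzero entry of $B(D_a,D_c)$. Consider a monochromatic subset of the size stated above.

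If its colour is $(p,q)$, take the $p$-th indices of its first $t$ sets and the $q$-th indices of its last $t$ sets. They span a $K_{t,t}$, which is excluded. If its colour is $0$, the corresponding projectors $\Pi_{D_a}$ have mutually orthogonal ranges. Then $\sum_a\theta(C,D_a)\leq\trace(\Pi_C)\leq r$, so the subset has at most $r^5/\eta^2$ elements. This contradiction proves the claim.

A member of size $s+1$ that contains the index $j$ is a union $C\cup D$ as in \eqref{eq:merge}, with $j\in C$ and $C,D\in\mathcal C_{\leq s}$. Thus we can take $L_{s+1}=L_s+rRL_s^2$, and $L=L_r$.

\noindent\fbox{$(iii)$} We generate $\mathcal C$ by increasing size, and store with each index the list of members containing it. A positive coupling requires $B(C,D)\neq0$. So, for each size and each nonzero entry $B_{ij}$, it is enough to test the at most $L^2$ stored pairs with $i\in C$ and $j\in D$. Each test, including the search for duplicates, has bounded cost.
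\end{proof}

\subsection{Reduction to unions of blocks}
Let $\mathcal C$ now be any family of nonempty index sets of size at most $r$, which we call \emph{blocks}, with weights $w(C)>0$. A tuple $(C_1,\dots,C_m)$ of blocks is \emph{admissible} if $|C_1|+\dots+|C_m|=r$. Its \emph{value} is
\[
w(C_1)\cdots w(C_m)\,\det A(J,J),\qquad J=C_1\cup\dots\cup C_m,
\]
if the blocks are pairwise disjoint, and $0$ otherwise. We assume that an admissible tuple exists and denote the largest value by $\opt$.

\begin{theorem}\label{thm:blocks}
Fix $r\in\mathbb N$ and $\varepsilon\in(0,1]$. There is a deterministic algorithm that, given an SPSD matrix $A$ and a weighted family of blocks $\mathcal C$, returns an admissible tuple of value at least $\opt/((1+\varepsilon)\gamma_r)$. It uses $\mathcal O(|\mathcal C|)$ entries of $A$ and $\mathcal O(|\mathcal C|)$ operations. The hidden constants are computable functions of $r$ and $\varepsilon$ alone.
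\end{theorem}

This is proved in Section~\ref{sec:blocks}. We first deduce the main result from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute the family $\mathcal C$ of Lemma~\ref{lem:split} with $\eta=\varepsilon/3$, so that $|\mathcal C|\leq Ln$, and set $w(C):=1/\det B(C,C)$. Lemma~\ref{lem:split}-$(i)$, applied to a maximum point of \eqref{eq:ratio}, gives $\opt\geq(1-\varepsilon/3)\rho_{\max}$.

Apply Theorem~\ref{thm:blocks} with accuracy $\varepsilon/3$. If the returned value is $0$, then $\rho_{\max}=0$ and any $J$ will do. Otherwise the returned blocks are disjoint, and we output their union $J$. Fischer's inequality, $\det B(J,J)\leq\prod_i\det B(C_i,C_i)$, shows that $\rho(J)$ is at least the value of the tuple. Hence
\[
\rho(J)\geq\frac{1-\varepsilon/3}{1+\varepsilon/3}\cdot\frac{\rho_{\max}}{\gamma_r}\geq\frac{\rho_{\max}}{(1+\varepsilon)\gamma_r}.\qedhere
\]
\end{proof}

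\begin{remark}
Objectives involving several volumes are suggested in the last section of \cite{massei}. The same reduction treats $\det A_1(J,J)\cdots\det A_p(J,J)/\det B(J,J)$, for a fixed number $p$ of SPSD matrices and $K_{t,t}$-free $B$. Apply Theorem~\ref{thm:blocks}, with $pr$ in place of $r$, to $\diag(A_1,\dots,A_p)$ and to the blocks formed by the $p$ copies of each $C\in\mathcal C$, with weight $1/\det B(C,C)$. This achieves the factor $(1+\varepsilon)\gamma_{pr}$ with $\mathcal O(\nnz(B))$ operations.
\end{remark}

\section{Maximizing the volume of a union of blocks}\label{sec:blocks}
For the analysis only, we write $A=X^\top X$ with $X\in\mathbb R^{n\times n}$, and identify a block $C$ with the matrix
\[
W_C:=w(C)^{1/(2|C|)}X(:,C).
\]
For matrices $W_1,\dots,W_m$ with $n$ rows, let $\mathcal D(W_1,\dots,W_m)$ be the determinant of the Gram matrix of all their columns. The value of an admissible tuple $\mathbf W=(W_1,\dots,W_m)$ is then $\mathcal D(\mathbf W)$. We denote by $\mathcal C_b$ the set of blocks of size $b$.

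\subsection{A relaxed volume}
Let $P_V$ be the orthogonal projector onto a subspace $V\subset\mathbb R^n$, and set $Z_V(W):=W^\top(\Id-P_V)W$. Regarding $\mathbf W$ also as the matrix $[W_1,\dots,W_m]$, define
\begin{equation}\label{eq:relaxed}
M_V(\mathbf W):=\mathbf W^\top P_V\mathbf W+\diag\big(Z_V(W_1),\dots,Z_V(W_m)\big),\qquad
\mathcal D_V(\mathbf W):=\det M_V(\mathbf W).
\end{equation}
The diagonal blocks of $M_V(\mathbf W)$ are $W_i^\top W_i$, and the other blocks are $W_i^\top P_VW_j$. In particular, $\mathcal D_V=\mathcal D$ if all but at most one of the $W_i$ have their columns in $V$.

When $V$ is the range of $X(:,S)$, the matrix $X^\top P_VX=A(:,S)A(S,S)^\dagger A(S,:)$ is the cross approximation of $A$ with pivots $S$. So $\mathcal D_V$ uses the true entries of $A$ within each block, and the cross approximation between different blocks.

\begin{lemma}\label{lem:pinch}
Let $\mathbf W$ have $r$ columns in total, and let $V\subset V'$ be subspaces. Then
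\[
M_{V'}(\mathbf W)\preceq r\,M_V(\mathbf W)\qquad\text{and}\qquad \mathcal D(\mathbf W)\leq\gamma_r\,\mathcal D_V(\mathbf W).
\]
\end{lemma}
\begin{proof}
Put $G:=\mathbf W^\top P_V\mathbf W$. Then $M_{V'}(\mathbf W)=G+Z$ with $Z\succeq0$, and $M_V(\mathbf W)=G+D$, where $D$ is the block diagonal part of $Z$. We show that, for all SPSD matrices $G$ and $Z$,
\[
G+Z\preceq r(G+D),\qquad \det(G+Z)\leq\gamma_r\det(G+D).
\]
The second claim of the lemma is the case $V'=\mathbb R^n$.

By continuity we may assume $Z\succ0$. After a congruence with $D^{-1/2}$ we may assume $D=\Id$. Then $\trace(Z)=r$, so $Z\preceq r\,\Id$, which gives the first inequality. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $Z$ that exceed $1$, and let $E\succeq0$ be the positive part of $Z-\Id$. Since $G+Z\preceq G+\Id+E$,
\[
\frac{\det(G+Z)}{\det(G+\Id)}\leq\det\big(\Id+E^{\frac12}(G+\Id)^{-1}E^{\frac12}\big)\leq\det(\Id+E)=\lambda_1\cdots\lambda_k .
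\]
The product equals $1$ if $k=0$. Otherwise it is at most $(r/k)^k$, because $\lambda_1+\dots+\lambda_k\leq r$.
\end{proof}

\subsection{The algorithm}
The algorithm enlarges a set of pivots by one block at a time. At each step it branches over a bounded number of candidates, which are provided by the next lemma.

\begin{lemma}\label{lem:rep}
Let $\Psi\subset\mathbb R^d$ be finite and let $\delta\in(0,1)$. With $\mathcal O(|\Psi|)$ operations one can select a subset $\mathcal R\subset\Psi$ of size $\mathcal O(1)$ such that
\[
\max_{\psi\in\mathcal R}|\lambda^\top\psi|\geq(1-\delta)\max_{\psi\in\Psi}|\lambda^\top\psi|\qquad\text{for all }\lambda\in\mathbb R^d .
\]
The constants depend only on $d$ and $\delta$.
\end{lemma}
\begin{proof}
Run Gaussian elimination with complete pivoting on the matrix whose columns are the elements of $\Psi$. The pivot columns $\psi_1,\dots,\psi_k$ form a basis of their span. The unit upper trapezoidal factor has entries of modulus at most $1$, so back substitution shows that every $\psi\in\Psi$ equals $\sum_ic_i\psi_i$ with $|c_i|\leq2^d$. Divide $[-2^d,2^d]^k$ into cubes of side at most $\delta/d$, and keep one $\psi$ for each cube that contains a coefficient vector. If $\psi$ and $\psi'$ fall in the same cube, then
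\[
|\lambda^\top(\psi-\psi')|\leq\frac\delta d\sum_{i=1}^k|\lambda^\top\psi_i|\leq\delta\max_{\varphi\in\Psi}|\lambda^\top\varphi|.\qedhere
\]
\end{proof}

Let $S$ be an index set and let $V$ be the range of $X(:,S)$. For $C\in\mathcal C_b$, let $\psi_S(C)$ be $w(C)$ times the vector of all monomials of degree at most $r$ in the entries of $A(S,C)$ and $A(C,C)$. Let $\mathcal R_b(S)\subset\mathcal C_b$ be the set of blocks selected by Lemma~\ref{lem:rep} from these vectors, with one block for each selected vector.

Fix arbitrary matrices $W_j$ with at most $r-b$ columns in total, and insert $X(:,C)$ among them. Since $P_VW_j=X(:,S)\Theta_j$ for some $\Theta_j$, we have $W_j^\top P_VX(:,C)=\Theta_j^\top A(S,C)$. Thus each entry of $M_V(\dots,X(:,C),\dots)$ is either independent of $C$ or a fixed linear function of $A(S,C)$ and $A(C,C)$. It follows that $\mathcal D_V(\dots,W_C,\dots)=\lambda^\top\psi_S(C)$, for a vector $\lambda$ independent of $C\in\mathcal C_b$. These numbers are nonnegative, and so
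\begin{equation}\label{eq:rep}
\max_{W\in\mathcal R_b(S)}\mathcal D_V(\dots,W,\dots)\geq(1-\delta)\max_{W\in\mathcal C_b}\mathcal D_V(\dots,W,\dots).
\end{equation}

We now fix the parameters. Let $N$ be the least positive integer with $N>24\,r^22^r\log(N+1)$, and set
\begin{equation}\label{eq:param}
\delta:=\frac{\varepsilon}{4r},\qquad
\beta:=(2N^2)^r,\qquad
\mu:=\frac1{2\gamma_r\beta\,r^{r-1}},\qquad
\tau:=\frac{\delta^2}{25r^3},
\end{equation}
\[
Q:=\left\lfloor\frac r\tau\log\Big(1+\frac1\mu\Big)\right\rfloor,\qquad T:=N+r(Q+1).
\]
Algorithm~\ref{alg:explore} is started on the empty list, and the output is the best tuple recorded.

\begin{algorithm}
\small
\caption{Cross approximation with branching over blocks}\label{alg:explore}
\begin{algorithmic}[1]
\Procedure{explore}{$\mathcal S$}\Comment{$\mathcal S$ is a list of blocks, repetitions allowed}
\State Evaluate all admissible tuples of blocks from $\mathcal S$ and record the best so far
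\If{$\mathcal S$ has length less than $T$}
\State $S\gets$ union of the blocks in $\mathcal S$
\For{$b=1,\dots,r$}
\State Compute $\psi_S(C)$ for all $C\in\mathcal C_b$ and select $\mathcal R_b(S)$
\For{$C\in\mathcal R_b(S)$}
\State \Call{explore}{$\mathcal S$ followed by $C$}
\EndFor
\EndFor
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

Since $|S|\leq rT$, the length of the vectors $\psi_S(C)$ is bounded in terms of $r$ and $\varepsilon$. Hence so is the number of nodes of the recursion tree. Each node needs $\mathcal O(|\mathcal C|)$ entries and operations, which proves the cost bound in Theorem~\ref{thm:blocks}. Moreover, every number computed here or in Lemma~\ref{lem:split} is obtained from boundedly many input entries by boundedly many operations. On rational input, for fixed $t$ and rational $\varepsilon$, the method of Theorem~\ref{thm:main} is therefore a fixed-parameter algorithm.

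It remains to exhibit one path of the tree along which a good tuple is recorded. We may assume $\opt>0$, because otherwise any admissible tuple will do. The \emph{subspace of a node} is the span of the columns of the blocks in its list.

\subsection{Bounding the relaxed volume}
Lemma~\ref{lem:pinch} bounds the relaxed volume from below. It can, however, exceed $\opt$ by an arbitrary factor, since the weights are arbitrary and heavy blocks may be linearly dependent on each other. The first part of the path removes this difficulty.

\begin{lemma}\label{lem:scale}
There is a node of depth less than $N$ whose subspace $V_0$ satisfies $\mathcal D_{V_0}(\mathbf W)\leq\beta\cdot\opt$ for every admissible tuple $\mathbf W$.
\end{lemma}

The proof rests on the following bound, in which neither $n$ nor the magnitude of the entries appears.

\begin{lemma}\label{lem:ladder}
For $p=1,\dots,\ell$, let $W_p$ be a matrix with $b_p\in\{1,\dots,r\}$ columns and $U_p$ a matrix with at most $r-b_p$ columns, all in $\mathbb R^n$. Set $m_{pq}:=\mathcal D(U_p,W_q)$ if $b_p=b_q$, and $m_{pq}:=0$ otherwise. Suppose that, for every $p$,
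\[
m_{pp}>0,\qquad m_{pq}\leq2m_{pp}\ \text{ for all }q,\qquad m_{pq}\leq m_{pp}/\ell\ \text{ for }q<p.
\]
Then $\ell\leq24\,r^22^r\log(\ell+1)$.
\end{lemma}
\begin{proof}
Embed $\mathbb R^n$ in $\mathbb R^{n+r}$, and append new coordinate vectors to $U_p$ until it has exactly $r-b_p$ columns. This does not change the $m_{pq}$. Let $\Gamma\in\mathbb R^{r\times(n+r)}$ have independent standard Gaussian entries. If $b_p=b_q$, then $\det(\Gamma[U_p,W_q])^2$ is distributed as $m_{pq}$ times a product of independent variables $\chi_1^2,\dots,\chi_r^2$. This product has mean $r!$.

Define $w_q\in\mathbb R^{2^r}$, with entries indexed by the subsets $I\subset\{1,\dots,r\}$, as follows. Its entry is $\det((\Gamma W_q)(I,:))$ if $|I|=b_q$, and $0$ otherwise. By Laplace expansion there are vectors $u_p$, supported on the subsets of size $b_p$, such that $u_p^\top w_q=\det(\Gamma[U_p,W_q])/\sqrt{m_{pp}}$ when $b_p=b_q$. For $b_p\neq b_q$ we have $u_p^\top w_q=0$. In both cases
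\[
\mathbb E\big[(u_p^\top w_q)^2\big]=r!\,m_{pq}/m_{pp}.
\]
For $p=0,\dots,\ell$, consider
\[
\Sigma_p:=\sum_{q\leq p}w_qw_q^\top+\frac1\ell\sum_{q\leq\ell}w_qw_q^\top
\]
as a positive definite operator on the span of $w_1,\dots,w_\ell$. This span has dimension at most $2^r$, and $\Sigma_\ell=(\ell+1)\Sigma_0$. The matrix determinant lemma and the Cauchy--Schwarz inequality give, almost surely,
\begin{equation}\label{eq:telescope}
2^r\log(\ell+1)\geq\sum_{p=1}^\ell\log\big(1+w_p^\top\Sigma_{p-1}^{-1}w_p\big)\geq\sum_{p=1}^\ell\log\big(1+e^{\zeta_p}\big),
\qquad \zeta_p:=\log\frac{(u_p^\top w_p)^2}{u_p^\top\Sigma_{p-1}u_p}.
\end{equation}
The hypotheses imply $\mathbb E[u_p^\top\Sigma_{p-1}u_p]\leq3\,r!$. We also have $\mathbb E[\log\chi_k^2]\geq\log k-2/k$, by the standard lower bound $\log x-1/x$ for the digamma function. Hence, by concavity of the logarithm,
\[
\mathbb E[\zeta_p]\geq\big(\log r!-2-2\log r\big)-\log(3\,r!)=-\log(3e^2r^2).
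\]
The function $x\mapsto\log(1+e^x)$ is convex and increasing. So each term of the last sum in \eqref{eq:telescope} has expectation at least $\log(1+1/(3e^2r^2))\geq1/(24r^2)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Consider a node with list $\mathcal S$, pivot set $S$ and subspace $V$, and let $\mathcal S_b$ be the set of blocks of size $b$ in $\mathcal S$. Call the node \emph{saturated} if, for every $b$ and every matrix $U$ with at most $r-b$ columns, all in $V$,
\begin{equation}\label{eq:saturated}
\max_{W\in\mathcal C_b}\mathcal D(U,W)\leq2N\max_{W\in\mathcal S_b}\mathcal D(U,W).
\end{equation}
Here $U$ may have no columns, and an empty maximum is $0$.

Start at the root. If the current node is not saturated, choose $b$ and $U$ that violate \eqref{eq:saturated}. Since $\mathcal D(U,\cdot)=\mathcal D_V(U,\cdot)$, inequality \eqref{eq:rep} provides $W\in\mathcal R_b(S)$ for which $\mathcal D(U,W)$ is at least half of the left-hand side of \eqref{eq:saturated}. Move to the corresponding child. If this could be done $N$ times, the pairs $(U,W)$ would satisfy the hypotheses of Lemma~\ref{lem:ladder} with $\ell=N$, contrary to the choice of $N$. So we reach a saturated node of depth less than $N$. Let $\mathcal S$ be its list and $V_0$ its subspace.

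Take an admissible tuple. Fix all its blocks except one, $W\in\mathcal C_b$. Multiply each fixed block $W_j$ on the right by an orthogonal matrix that diagonalizes $Z_{V_0}(W_j)$; this does not change $\mathcal D_{V_0}$. Let $z_1,\dots,z_{r-b}\geq0$ be the resulting diagonal entries, and let the columns of $U$ be the projections onto $V_0$ of the resulting $r-b$ columns. Up to a symmetric permutation, $M_{V_0}$ is the Gram matrix of $[U,W]$ plus $\diag(z_1,\dots,z_{r-b},0,\dots,0)$. Expanding the determinant with respect to the $z_l$ gives
\[
\mathcal D_{V_0}(\dots,W,\dots)=\sum_{I\subset\{1,\dots,r-b\}}\Big(\prod_{l\notin I}z_l\Big)\,\mathcal D(U(:,I),W).
\]
Neither $U$ nor the $z_l$ depend on $W$. Applying \eqref{eq:saturated} to each term, we obtain
\[
\mathcal D_{V_0}(\dots,W,\dots)\leq2N\sum_{W'\in\mathcal S_b}\mathcal D_{V_0}(\dots,W',\dots)\leq2N^2\max_{W'\in\mathcal S_b}\mathcal D_{V_0}(\dots,W',\dots).
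\]
Thus, if $\mathcal D_{V_0}(\mathbf W)>0$, we can replace the blocks of $\mathbf W$ one at a time with blocks of $\mathcal S$, losing at most a factor $2N^2$ each time. The final tuple $\mathbf W'$ has all its columns in $V_0$, so $\mathcal D_{V_0}(\mathbf W')=\mathcal D(\mathbf W')\leq\opt$.
\end{proof}

\subsection{From the relaxed volume to the true volume}\label{sec:sweep}
Fix an optimal tuple $(W_1,\dots,W_m)$ and a node as in Lemma~\ref{lem:scale}, with subspace $V_0$. We continue the path from this node in \emph{sweeps} of $m$ steps each.

Every sweep starts again from the optimal tuple and replaces its blocks in order. Write
\[
\mathbf W^{(i)}:=(W_1',\dots,W_i',W_{i+1},\dots,W_m),\qquad i=0,\dots,m.
\]
At the $i$-th step, let $S$ and $V$ be the pivot set and the subspace of the current node, and let $b$ be the size of $W_i$. By \eqref{eq:rep} there is $W_i'\in\mathcal R_b(S)$ with
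\begin{equation}\label{eq:replace}
\mathcal D_V(\mathbf W^{(i)})\geq(1-\delta)\,\mathcal D_V(\mathbf W^{(i-1)}).
\end{equation}
We move to the corresponding child, whose subspace is $V'=V+\operatorname{range}(W_i')$.

Enlarging the subspace changes the relaxed volume. The change is small if the new pivots reveal little about the optimal blocks. Precisely, we call the step \emph{quiet} if
\begin{equation}\label{eq:quiet}
Z_V(W_j)-Z_{V'}(W_j)\preceq\tau\big(Z_V(W_j)+\mu Z_{V_0}(W_j)\big),\qquad j=1,\dots,m.
\end{equation}

\begin{lemma}\label{lem:quiet}
Along this path:
\begin{itemize}
\item[$(i)$] at most $Q$ steps are not quiet;
\item[$(ii)$] if the $i$-th step of a sweep is quiet and $\mathcal D_V(\mathbf W^{(i)})\geq\opt/(2\gamma_r)$, then
\[
\mathcal D_{V'}(\mathbf W^{(i)})\geq(1-\delta)\,\mathcal D_V(\mathbf W^{(i)}).
\]
\end{itemize}
\end{lemma}
\begin{proof}
\fbox{$(i)$} For $V\supset V_0$ we have $0\preceq Z_V(W_j)\preceq Z_{V_0}(W_j)$. Define
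\[
\Phi(V):=\sum_{j=1}^m\log\det\big(Z_V(W_j)+\mu Z_{V_0}(W_j)\big),
\]
where the $j$-th determinant is taken on the range of $Z_{V_0}(W_j)$. The function $\Phi$ does not increase along the path, and its total decrease is at most $r\log(1+1/\mu)$.

Suppose that \eqref{eq:quiet} fails for some $j$. On the range of $Z_{V_0}(W_j)$, the matrix
\[
\big(Z_V(W_j)+\mu Z_{V_0}(W_j)\big)^{-1}\big(Z_{V'}(W_j)+\mu Z_{V_0}(W_j)\big)
\]
has all its eigenvalues in $(0,1]$, and one of them is below $1-\tau$. So $\Phi$ decreases by more than $\tau$ at this step. This can happen at most $Q$ times.

\noindent\fbox{$(ii)$} Let $M_0$, $M$ and $M'$ be the matrices \eqref{eq:relaxed} of $\mathbf W^{(i)}$ for the subspaces $V_0$, $V$ and $V'$. By Lemma~\ref{lem:pinch} we have $0\prec M\preceq rM_0$. By Lemma~\ref{lem:scale} we have $\det M/\det M_0\geq1/(2\gamma_r\beta)$. So the $r$ eigenvalues of $M_0^{-1}M$ are at most $r$, and their product is at least $1/(2\gamma_r\beta)$. With the choice of $\mu$ in \eqref{eq:param}, this yields
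\begin{equation}\label{eq:lowerM}
M\succeq\mu M_0 .
\end{equation}

Let $\Delta:=P_{V'}-P_V$, which is an orthogonal projector. The matrix $M'-M$ is the Gram matrix of $\Delta\mathbf W^{(i)}$ with its diagonal blocks set to zero. Moreover, $\Delta W_j'=0$ for $j<i$. Take $\xi=(\xi_1,\dots,\xi_m)\in\mathbb R^r$, partitioned like the blocks, and set
\[
a:=\Delta W_i'\xi_i,\qquad c_j:=\Delta W_j\xi_j\quad(j>i).
\]
Then
\[
\xi^\top(M'-M)\xi=\Big\lVert a+\sum_{j>i}c_j\Big\rVert_2^2-\norm a_2^2-\sum_{j>i}\norm{c_j}_2^2
\geq-2\norm a_2\Big\lVert\sum_{j>i}c_j\Big\rVert_2-\sum_{j>i}\norm{c_j}_2^2 .
\]
Both $M$ and $M_0$ dominate their block diagonal summands in \eqref{eq:relaxed}. Hence $\norm a_2^2=\xi_i^\top Z_V(W_i')\xi_i\leq\xi^\top M\xi$. By \eqref{eq:quiet} and \eqref{eq:lowerM} we also have
\[
\sum_{j>i}\norm{c_j}_2^2=\sum_{j>i}\xi_j^\top\big(Z_V(W_j)-Z_{V'}(W_j)\big)\xi_j\leq\tau\,\xi^\top(M+\mu M_0)\xi\leq2\tau\,\xi^\top M\xi .
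\]
Therefore
\[
M'\succeq\big(1-2\sqrt{2r\tau}-2\tau\big)M\succeq\big(1-5\sqrt{r\tau}\big)M=(1-\delta/r)M .
\]
Taking determinants gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
The depth $T$ leaves room for $Q+1$ sweeps after the node of Lemma~\ref{lem:scale}. By Lemma~\ref{lem:quiet}-$(i)$, one of these sweeps has only quiet steps. At its beginning, the relaxed volume of the optimal tuple $\mathbf W^{(0)}$ is at least $\opt/\gamma_r$, by Lemma~\ref{lem:pinch}.

We now apply \eqref{eq:replace} and Lemma~\ref{lem:quiet}-$(ii)$ alternately. Each application loses at most a factor $1-\delta$. Since $(1-\delta)^{2r}\geq1-\varepsilon/2\geq1/2$, the hypothesis of Lemma~\ref{lem:quiet}-$(ii)$ holds at every step. At the end of the sweep all the columns of $\mathbf W^{(m)}$ lie in the current subspace, so its relaxed volume is its value:
\[
\mathcal D(\mathbf W^{(m)})\geq(1-\delta)^{2m}\,\frac{\opt}{\gamma_r}\geq\Big(1-\frac\varepsilon2\Big)\frac{\opt}{\gamma_r}\geq\frac{\opt}{(1+\varepsilon)\gamma_r}.
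\]
The blocks of $\mathbf W^{(m)}$ belong to the list of the current node, so Algorithm~\ref{alg:explore} evaluates this tuple.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We examine in turn the factor $\gamma_r$, the sparsity assumption, and the dependence of the cost on $r$.

\subsection{The number of entries}
The next result holds for each denominator separately, and places no limit on computation.

\begin{theorem}\label{thm:entries}
Let $r\geq2$ and $1\leq\gamma<\gamma_r$. Let $B$ be an SPD matrix that has a diagonal principal submatrix of order $rm$. Suppose that a randomized algorithm, for every SPSD matrix $A$, evaluates at most $q$ entries of $A$ and returns $J$ such that $\rho(J)\geq\rho_{\max}/\gamma$ with probability at least $1/2$. Then $q\geq(m^2-r^2)/2$.
\end{theorem}

If $B$ has half bandwidth $b$, we can take $m=\lfloor n/(r(b+1))\rfloor$. For fixed $r\geq2$ and $b$, Theorems~\ref{thm:main} and~\ref{thm:entries} thus show that $\mathcal O(n)$ entries of $A$ suffice for every factor above $\gamma_r$, while $\Omega(n^2)$ are needed for every factor below it.

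\begin{proof}
We use matrices $A$ that vanish outside the $rm$ given indices, so that sets containing any other index have ratio $0$. A simultaneous diagonal scaling of $A$ and $B$ does not change $\rho$, and we may assume that $B$ is the identity on these indices. Label them by the pairs $(i,a)\in\{1,\dots,r\}\times\{1,\dots,m\}$.

Let $k$ attain the maximum in \eqref{eq:gamma}; note that $k<r$. By the Schur--Horn theorem there is an orthogonal projector $\Pi\in\mathbb R^{r\times r}$ of rank $k$ whose diagonal entries all equal $k/r$. For $s>0$, and with $\mathbf 1\in\mathbb R^m$ the vector of all ones, set
\[
A^0:=s\,(\Id_r-\Pi)\otimes\mathbf 1\mathbf 1^\top+\Id_{rm}.
\]
For $\mathbf a\in\{1,\dots,m\}^r$, let $J_{\mathbf a}:=\{(1,a_1),\dots,(r,a_r)\}$. Obtain $A^{\mathbf a}$ from $A^0$ by replacing, in the summand $\Id_{rm}$, the principal submatrix on $J_{\mathbf a}$ with $\frac rk\Pi$. The matrix $A^{\mathbf a}$ is SPSD. It differs from $A^0$ only at off-diagonal positions in $J_{\mathbf a}\times J_{\mathbf a}$, and
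\[
\det A^{\mathbf a}(J_{\mathbf a},J_{\mathbf a})=\det\Big(s(\Id_r-\Pi)+\frac rk\Pi\Big)=s^{r-k}\gamma_r .
\]
If $|J\cap J_{\mathbf a}|\leq1$, then $A^{\mathbf a}(J,J)=\Id_r+sG$, where $G$ is SPSD with trace $r-k$ and rank at most $r-k$. By the inequality of arithmetic and geometric means, its determinant is at most $(1+s)^{r-k}$. Choose $s$ so large that $\gamma_r(s/(1+s))^{r-k}>\gamma$. On input $A^{\mathbf a}$, a successful output must then contain two elements of $J_{\mathbf a}$.

Fix the random choices of the algorithm and run it on $A^0$. The off-diagonal entries that it evaluates and the pairs of indices in its output give at most $q+r^2/2$ pairs of distinct indices. For a uniformly random $\mathbf a$, each of these pairs lies in $J_{\mathbf a}$ with probability at most $m^{-2}$. If none of them does, the run on $A^{\mathbf a}$ is identical to the run on $A^0$, and it fails. Averaging over the random choices gives $1/2\leq(q+r^2/2)/m^2$.
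\end{proof}

\subsection{The sparsity pattern}
\begin{theorem}\label{thm:biclique}
Let $g$ be a computable function. Unless $\mathrm{FPT}=\mathrm W[1]$, no fixed-parameter algorithm achieves the factor $g(r)$ for \eqref{eq:ratio}, even when $A=\Id$ and the graph of $B$ is bipartite.
\end{theorem}
\begin{proof}
Deciding whether a graph contains a clique on $k$ vertices is $\mathrm W[1]$-complete with parameter $k$ \cite{downey}. Let $k\geq3$, $s:=\binom k2$ and $r:=2s$, and let the graph have $\nu\geq s$ edges. Orient the edges, and let $Z_0\in\mathbb Z^{\nu\times\nu}$ be the Gram matrix of their incidence vectors $e_u-e_v$.

A connected component of rank $h$ has at most $\binom{h+1}2$ edges, and this function of $h$ is strictly superadditive. So a set $S$ of $s$ edges satisfies $\rk Z_0(S,S)\geq k-1$, with equality exactly when $S$ is the edge set of a $k$-clique.

Choose a rational $\delta$ with $0<\delta\leq1/(4\nu+2)$, and set
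\[
Z:=Z_0+\delta\,\Id,\qquad\alpha:=\delta^s,\qquad H:=\Id-\alpha Z,\qquad B:=\begin{bmatrix}\Id&H\\H&\Id\end{bmatrix}.
\]
Since $\norm Z_2\leq2\nu+1$, we have $\alpha\norm Z_2\leq1/2$ and $\norm H_2\leq1-\alpha\delta$. Thus $B$ is SPD, and its graph is bipartite. A set $J$ of $r$ indices corresponds to two sets of edges $S,S'$ with $|S|+|S'|=2s$, and
\[
\det B(J,J)=\prod_i\big(1-\sigma_i(H(S,S'))^2\big),
\]
where $\sigma_i$ denotes the $i$-th singular value. The product has at most $s$ factors, each at least $\alpha\delta$.

If $S\neq S'$, then $\Id(S,S')$ has rank at most $s-1$. So the $s$-th singular value of $H(S,S')$, if there is one, is at most $1/2$. Hence
\[
\det B(J,J)\geq\tfrac34(\alpha\delta)^{s-1}=\tfrac34\,\alpha^s/\delta\geq\alpha^s .
\]
If $S=S'$, then $\det B(J,J)=\alpha^s\det Z(S,S)\,\det(2\,\Id-\alpha Z(S,S))$, and the last determinant lies in $[1,2^s]$. The nonzero eigenvalues of $Z_0(S,S)$ are at most $2s$, and their product is a positive integer. With $h:=\rk Z_0(S,S)$ we obtain
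\[
\alpha^s\delta^{s-h}\leq\det B(J,J)\leq(4s+2)^s\,\alpha^s\delta^{s-h}.
\]

Consequently, a set $J$ that comes from a clique has $\det B(J,J)\leq(4s+2)^s\alpha^s\delta^{s-k+1}$. Every other $J$ has $\det B(J,J)\geq\alpha^s\delta^{s-k}$, because $s\geq k$. Take $1/\delta$ to be the least integer larger than both $4\nu+2$ and $(4s+2)^sg(r)$. An algorithm with factor $g(r)$ then returns a clique whenever there is one. The matrix $B$ can be written down in fixed-parameter time.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Assume $\mathrm{FPT}\neq\mathrm W[1]$. Let $\mathcal G$ be a class of graphs closed under taking subgraphs, and consider \eqref{eq:ratio} for the matrices $B$ whose graph belongs to $\mathcal G$. The following are equivalent:
\begin{itemize}
\item[$(i)$] $K_{t,t}\notin\mathcal G$ for some $t$;
\item[$(ii)$] for every $\varepsilon>0$, a fixed-parameter algorithm achieves the factor $(1+\varepsilon)\gamma_r$;
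\item[$(iii)$] a fixed-parameter algorithm achieves the factor $g(r)$, for some computable function $g$.
\end{itemize}
\end{corollary}
\begin{proof}
Under $(i)$, all the matrices $B$ considered are $K_{t,t}$-free, and Theorem~\ref{thm:main} gives $(ii)$. Clearly $(ii)$ implies $(iii)$. If $(i)$ fails, then $\mathcal G$ contains every bipartite graph, and Theorem~\ref{thm:biclique} excludes $(iii)$.
\end{proof}

\subsection{The dependence on $r$}
For $B=\Id$, the factor $e^{r+o(r)}$ is available in polynomial time \cite{nikolov}. A tridiagonal denominator already rules out any result of this type.

\begin{theorem}\label{thm:tridiagonal}
Let $c\in\mathbb N$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm achieves the factor $2^{n^c}$ for \eqref{eq:ratio} when $r$ is part of the input, even for tridiagonal $B$.
\end{theorem}
\begin{proof}
We reduce from exact cover by triples, which is NP-complete \cite{garey}. Let the ground set have $r=3q$ elements; we may assume that there are at least $q$ triples. The indices are the pairs $(F,e)$, where $F$ is one of the triples and $e\in F$. The entry of $A$ at position $((F,e),(F',e'))$ is $1$ if $e=e'$, and $0$ otherwise. Then $A$ is SPSD. Its minor $\det A(J,J)$ is $1$ if $J$ uses each element exactly once, and $0$ otherwise.

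Let $\delta\in(0,1]$, and let $B$ be block diagonal, with one block
\[
\begin{bmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix}+\delta\,\Id_3
\]
for each triple. The determinant of a block is $\delta(1+\delta)(3+\delta)\in[\delta,8\delta]$, and its proper principal minors are at least $1$.

An exact cover gives $\rho(J)\geq(8\delta)^{-q}$. Any other $J$ either has $\det A(J,J)=0$ or contains at most $q-1$ complete triples, so that $\rho(J)\leq\delta^{-(q-1)}$. For $\delta=8^{-q}2^{-n^c-1}$, which has polynomial length, an algorithm with factor $2^{n^c}$ returns an exact cover whenever there is one.
\end{proof}

\section{Outlook}
For fixed $r$, a $K_{t,t}$-free denominator allows the factor $(1+\varepsilon)\gamma_r$ from $\mathcal O(n)$ entries of $A$, however ill conditioned it is. For banded denominators no factor below $\gamma_r$ is possible with so few entries. Under the assumption $\mathrm{FPT}\neq\mathrm W[1]$, no other subgraph-closed class of patterns admits a fixed-parameter algorithm with a guarantee depending only on $r$.

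We have made no attempt to reduce the constants, which involve Ramsey numbers and a tree of depth exponential in $r$. Theorem~\ref{thm:tridiagonal} leaves room for a much cheaper method. In particular, it would be useful to know whether banded denominators allow a factor $r^{\mathcal O(r)}$ with $2^{\mathcal O(r)}n$ operations.

Our results concern the optimization problem \eqref{eq:ratio} itself. Its use in \cite{massei} for the cross approximation of $T_B^{-\top}AT_B^{-1}$ relies on an approximate identity between minors, which we have not examined. It remains to understand when a nearly maximal ratio of volumes implies a small error for that approximation.

\begin{thebibliography}{99}

\bibitem{ahv}
P.~K. Agarwal, S.~Har-Peled, and K.~R. Varadarajan.
\newblock Approximating extent measures of points.
\newblock {\em Journal of the ACM}, 51(4):606--635, 2004.

\bibitem{aflw}
K.~M. Anstreicher, M.~Fampa, J.~Lee, and J.~Williams.
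\newblock Maximum-entropy remote sampling.
\newblock {\em Discrete Applied Mathematics}, 108(3):211--226, 2001.

\bibitem{blsx}
N.~Bansal, W.~Li, M.~Singh, and Y.~Xu.
\newblock Iterative rounding for determinant maximization and real stable polynomials.
\newblock {\em arXiv preprint arXiv:2612.11506}, 2026.

\bibitem{civril}
A.~{\c{C}}ivril and M.~Magdon-Ismail.
\newblock On selecting a maximum volume sub-matrix of a matrix and related problems.
\newblock {\em Theoretical Computer Science}, 410(47-49):4801--4811, 2009.

\bibitem{downey}
R.~G. Downey and M.~R. Fellows.
\newblock Fixed-parameter tractability and completeness {II}: On completeness for {W[1]}.
\newblock {\em Theoretical Computer Science}, 141(1-2):109--131, 1995.

\bibitem{fpst}
G.~Fabia\'nski, M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk.
\newblock Progressive algorithms for domination and independence.
\newblock In {\em Proceedings of the 36th Symposium on Theoretical Aspects of Computer Science}, 2019.

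\bibitem{friezekannan}
A.~Frieze and R.~Kannan.
\newblock Quick approximation to matrices and applications.
\newblock {\em Combinatorica}, 19(2):175--220, 1999.

\bibitem{garey}
M.~R. Garey and D.~S. Johnson.
\newblock {\em Computers and Intractability}.
\newblock Freeman, 1979.

\bibitem{imor}
P.~Indyk, S.~Mahabadi, S.~Oveis~Gharan, and A.~Rezaei.
\newblock Composable core-sets for determinant maximization problems via spectral spanners.
\newblock In {\em Proceedings of the 31st ACM-SIAM Symposium on Discrete Algorithms}, 2020.

\bibitem{liu}
S.~Liu, S.~P. Chepuri, M.~Fardad, E.~Ma\c{s}azade, G.~Leus, and P.~K. Varshney.
\newblock Sensor selection for estimation with correlated measurement noise.
\newblock {\em IEEE Transactions on Signal Processing}, 64(13):3509--3522, 2016.

\bibitem{lovasz}
L.~Lov\'asz.
\newblock Flats in matroids and geometric graphs.
\newblock In {\em Combinatorial Surveys}, pages 45--86. Academic Press, 1977.

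\bibitem{marx}
D.~Marx.
\newblock A parameterized view on matroid optimization problems.
\newblock {\em Theoretical Computer Science}, 410(44):4471--4479, 2009.

\bibitem{massei}
S.~Massei.
\newblock Some algorithms for maximum volume and cross approximation of symmetric semidefinite matrices.
\newblock {\em arXiv preprint arXiv:2007.04858}, 2020.

\bibitem{nikolov}
A.~Nikolov.
\newblock Randomized rounding for the largest simplex problem.
\newblock In {\em Proceedings of the 47th ACM Symposium on Theory of Computing}, 2015. arXiv:1412.0036.

\bibitem{ohsaka}
N.~Ohsaka.
\newblock On the parameterized intractability of determinant maximization.
\newblock {\em arXiv preprint arXiv:2209.12519}, 2022.

\bibitem{sunvondrak}
Y.~Sun and J.~Vondr\'ak.
\newblock Determinant maximization subject to a partition matroid constraint via stable distributions.
\newblock {\em arXiv preprint arXiv:2609.17407}, 2026.

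\bibitem{telle}
J.~A. Telle and Y.~Villanger.
\newblock {FPT} algorithms for domination in biclique-free graphs.
\newblock In {\em Proceedings of the 20th European Symposium on Algorithms}, 2012.

\end{thebibliography}
\end{document}
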